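# Bounded Inequality Systems and Minimax Gaps on Complete Metric Spaces

Claude

*Autonomous unpublished manuscript*

Let $f$ be a bounded function on a product of two complete metric spaces, Borel in each variable. We show that any minimax gap left after passing to Radon probability measures persists, up to $\varepsilon$, on closed sets made of finitely many sequences. This gives a necessary and sufficient condition, in terms of finite matrices, for the absence of a gap on all pairs of closed sets. When $f$ takes two values there are exactly fifteen obstructions, ten of which occur on compact spaces. An application to linear inequalities is given.

Our purpose is to find out how the minimax theorem can fail once both variables have been replaced by measures. Pomerol [15] studies a system $f(x,y)\leqslant 0$ $(x\in C)$ by putting Radon measures on the index set $C$. In his Remark 4.6 he suggests treating the set $D$ of the unknowns likewise, and singles out the discontinuous case, where Fubini's theorem may be unavailable, for separate study. The examples of Wald [20] and of Sion and Wolfe [18] show that a gap may survive this double convexification. Many sufficient conditions exclude it [4, 6, 13, 14, 16, 19]. As far as we know, the obstructions have been described in the literature only for sets without a topology [7, 9, 11].

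We describe them for bounded, separately Borel functions on complete metric spaces. Sections I and II prepare the reduction to finitely many sequences, which is proved in Section III. The number of sequences depends only on the accuracy and on the oscillation of $f$, and joint measurability is never used. Section IV gives the complete list of obstructions for two-valued functions. Section V shows that no finite list exists for three values, that the number of sequences is unbounded in general, and that metrizability cannot be dropped. The last section returns to linear inequalities.

Our characterizations concern all pairs of closed subsets at once. A particular game may have a value although one of its subgames has none.

## I. Inequality Systems and Frames

Throughout, $C$ and $D$ are nonempty complete metric spaces, whose metrics $d$ we may take bounded by $1$. Separability is not required, so discrete sets are included. We assume that $f:C\times D\to\mathbb R$ is bounded and that all the functions $f(x,\cdot)$ and $f(\cdot,y)$ are Borel. We set $\omega=\sup f-\inf f$.

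Let $\mathfrak N(K)$ be the set of the Radon probability measures on $K$. We write $f(\mu,y)=\int f(x,y)\,d\mu(x)$, and similarly $f(x,\nu)$. A *closed pair* $(K,L)$ consists of nonempty closed sets $K\subset C$ and $L\subset D$. For such a pair and a real number $\alpha$, consider the convexified system

$$\forall\varepsilon>0\quad\exists\nu\in\mathfrak N(L)\quad\forall x\in K\qquad f(x,\nu)\leqslant\alpha+\varepsilon,\tag{1}$$

and the condition that each average of the inequalities be solvable:

$$\forall\varepsilon>0\quad\forall\mu\in\mathfrak N(K)\quad\exists y\in L\qquad f(\mu,y)\leqslant\alpha+\varepsilon.\tag{A}$$

They mean respectively that $\overline v(K,L)\leqslant\alpha$ and $\underline v(K,L)\leqslant\alpha$, where

$$\overline v(K,L)=\inf_{\nu\in\mathfrak N(L)}\sup_{x\in K}f(x,\nu),\qquad \underline v(K,L)=\sup_{\mu\in\mathfrak N(K)}\inf_{y\in L}f(\mu,y).$$

We say that $(K,L)$ *has a gap* if $\underline v(K,L)<\overline v(K,L)$. Thus there is no gap exactly when (A) implies (1) for every $\alpha$. If $f$ is Borel on $C\times D$, Fubini's theorem gives $\underline v\leqslant\overline v$, and the absence of a gap means that the game has a value in mixed strategies.

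DEFINITION 1.1. A sequence is *admissible* if it either converges or has no cluster point. A *frame* is a nonempty finite family of admissible sequences which contains, with each convergent sequence, the constant sequence equal to its limit. A pair of frames $(x^i_n)_{i\in I}$ in $C$ and $(y^j_m)_{j\in J}$ in $D$ is *regular* if all the limits, inner and outer, exist in

$$A_{ij}=\lim_n\lim_m f(x^i_n,y^j_m),\qquad B_{ij}=\lim_m\lim_n f(x^i_n,y^j_m).$$

A diagonal extraction makes any pair of frames regular. We have $A_{ij}=B_{ij}$ whenever one of the two sequences has a constant subsequence. The value of a finite matrix $M$, the row player maximizing, is denoted by $\operatorname{val}M$. The sets

$$K_r=\{x^i_n: i\in I,\ n\geqslant r\},\qquad L_r=\{y^j_m: j\in J,\ m\geqslant r\}$$

are countable and closed, and their nonisolated points are limits of nonconstant sequences of the frames.

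LEMMA 1.2. *For a regular pair of frames, for $\delta>0$ and for all large $r$,*

$$\underline v(K_r,L_r)\leqslant\operatorname{val}A+\delta,\qquad \overline v(K_r,L_r)\geqslant\operatorname{val}B-\delta.$$

*If $f$ takes finitely many values, one may take $\delta=0$.*

*Proof.* Let $p$ be an optimal row strategy for $B$, and set $\mu_n=\sum_ip_i\delta_{x^i_n}$. The limit $g(y)=\lim_nf(\mu_n,y)$ exists on $L_1$, and $\lim_m g(y^j_m)=(pB)_j\geqslant\operatorname{val}B$. Hence $g\geqslant\operatorname{val}B-\delta$ on $L_r$ for large $r$. This also holds with $\delta=0$ when $f$, and therefore $g$, takes finitely many values. For $\nu\in\mathfrak N(L_r)$, bounded convergence gives

$$\sup_{x\in K_r}f(x,\nu)\geqslant\lim_n\int f(\mu_n,y)\,d\nu(y)=\int g\,d\nu\geqslant\operatorname{val}B-\delta.$$

The other inequality is symmetrical. Q.E.D.

EXAMPLE 1.3. The Sion–Wolfe function on $[0,1]^2$ equals $-1$ if $x<y<x+\frac12$, equals $0$ if $y=x$ or $y=x+\frac12$, and equals $1$ otherwise. With $x_n=y_n=\frac12-\frac1{n+2}$ we obtain the table

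$$\begin{array}{c|rrr}&y_m&\frac12&1\\\hline x_n&*&-1&1\\ \frac12&1&0&0\\0&-1&0&1\\1&1&1&0\end{array}$$

where $*=-1$ in $A$ and $*=1$ in $B$. One finds $\operatorname{val}A=\frac13$ and $\operatorname{val}B=\frac37$, which are the lower and upper values computed in [18]. Other finite models of this game are studied in [2, 10]. We shall see that every gap contains a configuration of this kind.

## II. Convexification

In this section $a=\underline v(C,D)$ and $b=\overline v(C,D)$. We first construct measures which answer most of the opponent's points simultaneously.

LEMMA 2.1. *For every bounded positive Radon measure $\rho$ on $D$ and every $\delta>0$, the set $R(\rho,\delta)$ of the finitely supported $\mu\in\mathfrak N(C)$ satisfying*

$$\int(b-f(\mu,y))^+\,d\rho(y)<\delta$$

*is nonempty. The symmetrical statement holds for $(f(x,\nu)-a)^+$.*

*Proof.* The functions $f(\mu,\cdot)-h$, with $\mu$ finitely supported and $0\leqslant h\in L^1(\rho)$, form a convex set $H\subset L^1(\rho)$. Since $(b-f(\mu,\cdot))^+\leqslant|b-f(\mu,\cdot)+h|$, it suffices to show that the constant $b$ lies in the closure of $H$.

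Otherwise the Hahn–Banach theorem provides $\varphi\in L^\infty(\rho)$ with

$$\sup_{g\in H}\int g\varphi\,d\rho<b\int\varphi\,d\rho.$$

Then $\varphi\neq0$, and $\varphi\geqslant0$ because $h$ is arbitrary. Normalizing $\varphi\rho$, we get $\nu\in\mathfrak N(D)$ with $\sup_xf(x,\nu)<b$, contrary to the definition of $b$. Q.E.D.

A closed set must contain the limits of the points we select, and these limits must be answered too. We shall therefore fix their distributions *before* selecting the points. Two classical facts are needed.

(a) A completely metrizable space is a $G_\delta$ in its Stone–Čech compactification, and in every metrizable space containing it [5, Sect. 4.3].

(b) A weakly convergent sequence of probability measures on a compact metrizable space is the sequence of the laws of an almost surely convergent random sequence (Skorokhod; see [3, Theorem 6.7]).

LEMMA 2.2. *There exist countable sets $X\subset C$, $Y\subset D$, and almost surely admissible random sequences $(x_n)$ in $X$ and $(y_n)$ in $Y$, whose terms have finitely supported laws $\mu_n$ and $\nu_n$, with the following properties.*

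(i) *For $y\in Y$ and $x\in X$, the limits $u(y)=\lim_nf(x_n,y)$ and $w(x)=\lim_nf(x,y_n)$ exist almost surely, and $\mathbb E\,u(y)\geqslant b$, $\mathbb E\,w(x)\leqslant a$.*

(ii) *Let $\xi$ and $\eta$ denote the limits of $(x_n)$ and $(y_n)$ when they exist. For every $\delta>0$,*

$$\mathbb P\big(\eta\text{ exists and }f(\mu_n,\eta)<b-\delta\big)\to0,$$

$$\mathbb P\big(\xi\text{ exists and }f(\xi,\nu_n)>a+\delta\big)\to0.$$

*Proof.* We describe the construction on $C$. The symmetrical one is carried out on $D$ at the same time.

The sets $R(\rho,\delta)$ form a filter base, because $R(\rho+\rho',\min(\delta,\delta'))$ is contained in $R(\rho,\delta)\cap R(\rho',\delta')$. Since $\mathfrak N(\beta C)$ is weak*-compact, some $\bar\mu\in\mathfrak N(\beta C)$ is adherent to all of them. By (a), $C$ is Borel in $\beta C$, so the restriction $\mu^\circ$ of $\bar\mu$ to $C$ is a bounded Radon measure. We define $\bar\nu$ and $\nu^\circ$ likewise.

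For $x\in C$ let $d_x$ be the continuous extension of $d(x,\cdot)$ to $\beta C$. We choose $\mu_n$ and $\nu_n$ by induction. Let $X_{n-1}$ and $Y_{n-1}$ be the unions of the supports already chosen, with $X_0=Y_0=\varnothing$. By the definition of $\bar\mu$ we can take

$$\mu_n\in R\Big(\nu^\circ+\sum_{y\in Y_{n-1}}\delta_y,\ \frac1n\Big)$$

such that $|\int g\,d\mu_n-\int g\,d\bar\mu|<1/n$ for every monomial $g$ of degree at most $n$ in the functions $d_x$, $x\in X_{n-1}$. Set $X=\bigcup X_n$ and $Y=\bigcup Y_n$. Then

$$\liminf_nf(\mu_n,y)\geqslant b\quad(y\in Y),\qquad\int(b-f(\mu_n,y))^+\,d\nu^\circ(y)\to0.\tag{2}$$

Consider the continuous map $e=(d_x)_{x\in X}$ from $\beta C$ into $[0,1]^X$. By the Stone–Weierstrass theorem, the image measures $e(\mu_n)$ converge weakly to $e(\bar\mu)$. Let $C_0$ be the closure of $X$ in $C$. For every $z\in C_0$ and every net $(z_t)$ in $C$,

$$e(z_t)\to e(z)\quad\text{implies}\quad z_t\to z.\tag{3}$$

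Indeed $\limsup_td(z_t,z)\leqslant2d(x,z)$ for every $x\in X$. It follows that $e$ maps $C_0$ homeomorphically onto $e(C_0)$, which is Borel by (a). As $C$ is dense in $\beta C$, (3) also shows that $e^{-1}(e(z))=\{z\}$ for $z\in C_0$.

The map $T(x)=\big(e(x),(f(x,y))_{y\in Y}\big)$ sends $X$ injectively into the compact metrizable space $[0,1]^X\times[\inf f,\sup f]^Y$. Keeping $X$ and $Y$ unchanged, we pass to a subsequence along which the measures $T(\mu_n)$, and their analogues for $D$, converge. By (b) there are random points $x_n\in X$ of law $\mu_n$ such that $T(x_n)$ converges almost surely, say to $(\theta,u)$. The law of $\theta$ is $e(\bar\mu)$. Assertion (i) follows from (2) and bounded convergence.

If $\theta=e(\xi)$ with $\xi\in C_0$, then $x_n\to\xi$ by (3). Conversely, any cluster point $\xi$ of $(x_n)$ belongs to $C_0$ and satisfies $e(\xi)=\theta$. Hence $(x_n)$ is admissible and converges exactly when $\theta\in e(C_0)$. Its limit is measurable, and for every Borel set $S\subset C$,

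$$\mathbb P(\xi\text{ exists and }\xi\in S)=\bar\mu\big(e^{-1}(e(S\cap C_0))\big)=\bar\mu(S\cap C_0)\leqslant\mu^\circ(S).$$

In the same way the distribution of $\eta$ is bounded by $\nu^\circ$. Assertion (ii) now results from (2), its symmetrical form, and Markov's inequality. Q.E.D.

*Remark* 2.3. Limits of mixed strategies in the compact space of the rows $(f(x,y))_{y\in Y}$ are used by Holzman [9] for discrete games. The additional coordinate $e(x)$, and the preliminary choice of $\bar\mu$ and $\bar\nu$, serve to control the limit points.

## III. Minimax Theorems

We recall Hoeffding's inequality [8]. Let $N$ independent random variables take their values in an interval of length $1$ and have expectations at least $b$. Then their average is less than $b-\varepsilon$ with probability at most $\exp(-2N\varepsilon^2)$.

THEOREM 3.1. *Let $C$ and $D$ be complete metric spaces, and let $f$ be bounded and separately Borel. Let $N\geqslant1$ and*

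$$\varepsilon>\omega\sqrt{\frac{\log(4N)}{2N}}.$$

*There is a regular pair of frames, each consisting of $N$ sequences numbered $1,\dots,N$ and of the constant sequences at their limits, such that*

$$\begin{aligned}\frac1N\sum_{j=1}^NA_{ij}&\leqslant\underline v(C,D)+\varepsilon&&\text{for every }i\in I,\\ \frac1N\sum_{i=1}^NB_{ij}&\geqslant\overline v(C,D)-\varepsilon&&\text{for every }j\in J.\end{aligned}\tag{4}$$

*In particular $\operatorname{val}A\leqslant\underline v(C,D)+\varepsilon$ and $\operatorname{val}B\geqslant\overline v(C,D)-\varepsilon$.*

*Proof.* The case $\omega=0$ is trivial, so we may suppose that $\omega=1$. Choose $0<\varepsilon'<\varepsilon$ such that $\kappa=\exp(-2N\varepsilon'^2)$ satisfies $4N\kappa<1$.

Take $N$ copies $\big((x^i_n),u^i,\xi^i\big)$ and $N$ copies $\big((y^j_n),w^j,\eta^j\big)$ of the random objects of Lemma 2.2, all $2N$ copies being independent. Let $\Omega_n$ be the event that the following $4N$ conditions hold:

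$$\frac1N\sum_iu^i(y^j_n)\geqslant b-\varepsilon,\qquad\frac1N\sum_if(x^i_n,\eta^j)\geqslant b-\varepsilon\qquad(j\leqslant N),\tag{5}$$

$$\frac1N\sum_jw^j(x^i_n)\leqslant a+\varepsilon,\qquad\frac1N\sum_jf(\xi^i,y^j_n)\leqslant a+\varepsilon\qquad(i\leqslant N).\tag{6}$$

A condition involving a limit $\xi^i$ or $\eta^j$ which does not exist is regarded as satisfied. Since $x^i_n$ and $y^j_n$ take finitely many values, the separate measurability of $f$ makes $\Omega_n$ measurable.

Condition on $y^j_n=y$. The variables $u^i(y)$ are independent with expectations at least $b$, so the first inequality in (5) fails with probability at most $\kappa$. Now condition on $\eta^j=y$. The variables $f(x^i_n,y)$ are independent with expectation $f(\mu_n,y)$. So the second inequality fails with probability at most

$$\kappa+\mathbb P\big(\eta\text{ exists and }f(\mu_n,\eta)<b-(\varepsilon-\varepsilon')\big),$$

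which tends to $\kappa$ by Lemma 2.2(ii). The same estimates apply to (6). Hence

$$\mathbb P(\limsup_n\Omega_n)\geqslant\limsup_n\mathbb P(\Omega_n)\geqslant1-4N\kappa>0.$$

Fix an outcome which belongs to infinitely many $\Omega_n$ and for which the countably many almost sure assertions of Lemma 2.2 hold. Keep only these indices $n$, add the constant sequences at the limits, and extract once more to obtain a regular pair of frames.

For $j\leqslant N$, the first inequality in (5) gives

$$\frac1N\sum_{i=1}^NB_{ij}=\lim_m\frac1N\sum_{i=1}^Nu^i(y^j_m)\geqslant b-\varepsilon.$$

For the column of a limit $\eta^j$, we let $n\to\infty$ in the second inequality in (5). The assertions on $A$ follow from (6) in the same way. Q.E.D.

THEOREM 3.2. *Under the same assumptions on $C$, $D$ and $f$,*

$$\sup_{\text{closed pairs}}\big(\overline v(K,L)-\underline v(K,L)\big)=\sup_{\text{regular pairs of frames}}\big(\operatorname{val}B-\operatorname{val}A\big),$$

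*and the following assertions are equivalent:*

(i) *no closed pair has a gap;*

(ii) *no closed pair of countable sets with finitely many nonisolated points has a gap;*

(iii) *$\operatorname{val}B\leqslant\operatorname{val}A$ for every regular pair of frames.*

*Proof.* Closed subsets of $C$ and $D$ are complete, so Theorem 3.1 applies to each closed pair, with $\varepsilon$ arbitrarily small. Thus the first supremum does not exceed the second, and (iii) implies (i). Lemma 1.2 gives the reverse inequality and shows that (ii) implies (iii). Obviously (i) implies (ii). Q.E.D.

COROLLARY 3.3. *Suppose that $\overline v(C,D)-\underline v(C,D)\geqslant\gamma\omega>0$ and that $N\gamma^2>2\log(4N)$. Then some closed pair of countable sets, each with at most $N$ nonisolated points, has a gap.*

*Proof.* Apply Theorem 3.1 with $\varepsilon<\gamma\omega/2$, and then Lemma 1.2. Q.E.D.

*Remark* 3.4. The classical hypotheses make (iii) evident. If $C$ is compact and every $f(\cdot,y)$ is upper semicontinuous, each row of $B$ is dominated by the row of its limit, which is also a row of $A$. This gives the absence of a gap in the bounded metric cases of the theorems of Ville [19], Glicksberg [6], Peck and Dulmage [14], and Mertens [13]. The one-sided double limit condition, for which see Young [21], Simons [17] and Kindler [11], says that $B\leqslant A$ entry by entry. Finally $A=B$ when one of the two sets is finite, so such a pair never has a gap.

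*Remark* 3.5. Sampling a mixed strategy is the method of Althöfer [1] and of Lipton and Young [12] for finite matrices. Their bound involves the number of strategies of the opponent. Here each sample has only to answer the other sample and its limits, so $N$ is independent of $C$ and $D$.

## IV. Application to Two-Valued Functions

In this section $f$ takes its values in $\{0,1\}$. Then one nonconstant sequence for each player is enough, and the obstructions can be listed. Consider the following *patterns*:

$$\begin{array}{c|c}\Gamma_1&y_m\\\hline x_n&*\end{array}\qquad
\begin{array}{c|c}\Gamma_2&y_m\\\hline x_n&*\\\xi&0\end{array}\qquad
\begin{array}{c|cc}\Gamma_3&y_m&y'\\\hline x_n&*&1\\\xi&1&0\end{array}$$

$$\begin{array}{c|cc}\Gamma_4&y_m&\eta\\\hline x_n&*&1\\\xi&0&0\end{array}\qquad
\begin{array}{c|cc}\Gamma_5&y_m&\eta\\\hline x_n&*&1\\\xi&1&0\end{array}\qquad
\begin{array}{c|ccc}\Gamma_6&y_m&\eta&y'\\\hline x_n&*&1&1\\\xi&1&1&0\end{array}$$

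$$\begin{array}{c|ccc}\Gamma_7&y_m&\eta&y'\\\hline x_n&*&0&1\\\xi&1&1&0\\x'&0&1&1\end{array}\qquad
\begin{array}{c|cccc}\Gamma_8&y_m&\eta&y'&y''\\\hline x_n&*&0&1&0\\\xi&1&1&0&0\\x'&0&1&0&1\end{array}$$

The first row and column stand for sequences, and the others for points. It is understood that $x_n\to\xi$ if $\xi$ appears, and that $(x_n)$ has no cluster point otherwise. The same convention applies to $(y_m)$ and $\eta$. We say that $f$ *contains* a pattern if there is a regular pair of frames of this form whose matrices $A$ and $B$ are obtained by setting $*=0$ and $*=1$, respectively.

Exchanging the players replaces $f$ by the function $(y,x)\mapsto1-f(x,y)$, and $(A,B)$ by $(1-B^T,1-A^T)$. This transforms each pattern into its *dual*, obtained by transposing and exchanging $0$ and $1$. Only $\Gamma_1$ is its own dual, so there are fifteen patterns.

THEOREM 4.1. *Let $C$ and $D$ be complete metric spaces, and let $f:C\times D\to\{0,1\}$ be separately Borel. The following assertions are equivalent:*

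(i) *no closed pair has a gap;*

(ii) *$f$ contains none of the patterns $\Gamma_1,\dots,\Gamma_8$ and none of their duals.*

*If $C$ and $D$ are compact, only $\Gamma_4,\dots,\Gamma_8$ and their duals can occur. No pattern can be omitted from either list.*

*Proof.* The values of the matrices are as follows.

| | $\Gamma_1,\Gamma_2,\Gamma_4$ | $\Gamma_3,\Gamma_5,\Gamma_6$ | $\Gamma_7$ | $\Gamma_8$ |
|---|---|---|---|---|
| $\operatorname{val}A$ | $0$ | $1/2$ | $1/2$ | $1/3$ |
| $\operatorname{val}B$ | $1$ | $1$ | $2/3$ | $1/2$ |

Hence (i) implies (ii) by Lemma 1.2.

Suppose that (i) fails. Theorem 3.2 gives a regular pair of frames with $\operatorname{val}A<\operatorname{val}B$. Among the optimal row strategies for $B$, choose $p$ giving the largest total weight to the constant sequences. Choose $q$ in the same way among the optimal column strategies for $A$. Since

$$pAq\leqslant\operatorname{val}A<\operatorname{val}B\leqslant pBq,$$

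there are $i,j$ with $p_iq_j>0$, $A_{ij}=0$ and $B_{ij}=1$. The corresponding sequences, which we write $(x_n)$ and $(y_m)$, are not constant. If they converge, let $\xi,\eta$ be their limits and $\bar\imath,\bar\jmath$ the indices of these constant sequences. This situation is preserved when the players are exchanged.

We first observe that, if $x_n\to\xi$, there is $y'\in D$ with

$$\lim_nf(x_n,y')=1,\qquad f(\xi,y')=0.\tag{7}$$

Indeed the row $\bar\imath$ of $B$ cannot dominate the row $i$, for we could then move the weight $p_i$ to $\bar\imath$ and keep an optimal strategy. So $B_{ij'}=1$ and $B_{\bar\imath j'}=0$ for some $j'$, and we take $y'=y^{j'}_m$ with $m$ large.

Whenever they are defined, set

$$E=\lim_mf(\xi,y_m),\qquad F=\lim_nf(x_n,\eta),\qquad G=f(\xi,\eta).$$

If neither sequence converges, we have $\Gamma_1$. If exactly one converges, we may suppose that it is $(x_n)$. We then have $\Gamma_2$ if $E=0$, and $\Gamma_3$, by (7), if $E=1$.

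Assume that both converge. Exchanging the players replaces $(E,F,G)$ by $(1-F,1-E,1-G)$. It therefore suffices to consider the triples

$$(0,1,0),\qquad(1,1,0),\qquad(1,1,1),\qquad(1,0,1).$$

The first gives $\Gamma_4$ and the second $\Gamma_5$. The third, with (7), gives $\Gamma_6$.

There remains $(E,F,G)=(1,0,1)$. Let $q'$ be obtained from $q$ by moving the weight $q_j$ to $\bar\jmath$. By the choice of $q$, the strategy $q'$ is not optimal, so some row $k$ satisfies

$$(Aq')_k>\operatorname{val}A\geqslant(Aq)_k.$$

This forces $A_{kj}=0$ and $A_{k\bar\jmath}=1$. Since $E=G$, we also have

$$(Aq')_{\bar\imath}=(Aq)_{\bar\imath}\leqslant\operatorname{val}A<(Aq')_k.$$

Hence there is a column $l$ with $A_{kl}=1$ and $A_{\bar\imath l}=0$. Take $x'=x^k_n$ with $n$ large, and then $y''=y^l_m$ with $m$ large. We obtain

$$\lim_mf(x',y_m)=0,\qquad f(x',\eta)=1,\qquad f(x',y'')=1,\qquad f(\xi,y'')=0.$$

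The limit of $f(x_n,y'')$ exists by regularity. If it is $1$, we have $\Gamma_7$ with $y''$ in place of $y'$. If $f(x',y')=1$, we have $\Gamma_7$ by (7). In the remaining case we have $\Gamma_8$. Thus (ii) implies (i).

In a compact space every admissible sequence converges, which proves the assertion about compact spaces.

To see that each pattern is needed, consider its *model*. The spaces consist of the points named in the table, all distinct and all isolated except $\xi$ and $\eta$. We put $f(x_n,y_m)=1$ if and only if $n\geqslant m$, and read the other values from the table. For $\Gamma_4,\dots,\Gamma_8$ these spaces are compact.

In any pattern contained in a model, the two sequences have no constant subsequence. They therefore run to infinity along $(x_n)$ and $(y_m)$, so the convergence properties and the numbers $E,F,G$ are those of the model. These data distinguish all the patterns except $\Gamma_7$ from $\Gamma_8$, and likewise their duals. In the model of $\Gamma_7$ no point $y$ satisfies $\lim_nf(x_n,y)=f(\xi,y)=0$, so $\Gamma_8$ does not occur. In the model of $\Gamma_8$ only $x'$ and $y'$ could play the roles of $x'$ and $y'$ in $\Gamma_7$, and $f(x',y')=0$. Hence each model contains its own pattern and no other. Q.E.D.

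COROLLARY 4.2. *With the assumptions of Theorem 4.1, suppose that $(C,D)$ has a gap, however small. Then some closed pair of countable sets, each with at most one nonisolated point, satisfies $\overline v-\underline v\geqslant\frac16$. The constant $\frac16$ cannot be improved.*

*Proof.* The first assertion follows from the table of values and from Lemma 1.2 with $\delta=0$.

In the model of $\Gamma_7$, a closed pair with a gap must contain the pattern $\Gamma_7$. It therefore contains $\xi$, $x'$, $\eta$, $y'$ and some $y_m$. The uniform measures on $\{\xi,x'\}$ and on $\{y_m,\eta,y'\}$ show that $\underline v\geqslant\frac12$ and $\overline v\leqslant\frac23$. Q.E.D.

*Remark* 4.3. On discrete spaces only $\Gamma_1$, which is Wald's game of the larger number, can occur. Theorem 4.1 then reduces to the theorem of Holzman [9, Theorem 3.1], obtained earlier under a finite VC-dimension assumption by Hanneke, Livni and Moran [7]. Those results concern all subsets. On a compact space, for instance, an upper semicontinuous $f$ may contain Wald's game on a pair of subsets while no closed pair has a gap.

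## V. Counterexamples

The finite list of Theorem 4.1 is particular to two values.

EXAMPLE 5.1. Let $k\geqslant1$. The compact space $C$ consists of isolated points $x^0,\dots,x^{k-1}$ and of a sequence $(x^k_n)$ with its limit $\xi$. Likewise $D$ consists of $y^0,\dots,y^{k-1}$ and of a sequence $(y^k_m)$ with its limit $\eta$. We call the superscript of a point its level. The function $f$ is zero except as follows:

- $f(x^0,y)=1$ for $y\neq y^0$;
- $f(x,y)=1$ if the level of $x$ exceeds that of $y$ by one;
- $f(x^i,y^i)=-2$ for $i<k$, and $f(x^k_n,y^k_m)=-2$ for $n<m$.

Take the frames formed by the two sequences, their limits and the points of level less than $k$. Weights $p_i$ proportional to $3^i$ on the levels make every coordinate of $pB$ positive, so $\operatorname{val}B>0$. If every coordinate of some $pA$ were positive, we should have

$$p_0>0,\qquad p_1>2p_0,\qquad p_{i+1}>2p_i-p_0\quad(1\leqslant i<k),\qquad p_0>2p_k.$$

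The first three conditions give $p_k>p_0$, contradicting the last. Thus $\operatorname{val}A\leqslant0$, and some closed pair has a gap.

Let $(K,L)$ be any closed pair with a gap. Both sets are infinite, so they contain $\xi$ and $\eta$. Suppose that the pair misses a point of the list $x^0,y^0,\dots,x^{k-1},y^{k-1}$. Form $K'\subset K$ and $L'\subset L$ from $\xi$, $\eta$ and the points preceding the first missing one. Every $x\in K\setminus K'$ has the same payoffs as $\xi$ on $L'$, and every $y\in L\setminus L'$ has the same payoffs as $\eta$ on $K'$. Optimal strategies of the finite game $(K',L')$ are then optimal in $(K,L)$, which is absurd.

So all these points are needed. By Lemma 1.2, frames with $\operatorname{val}A<\operatorname{val}B$ have more than $k$ members each. As $k$ is arbitrary, no finite list of patterns exists for the values $\{-2,0,1\}$.

The number of limit points cannot be bounded independently of the gap either.

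EXAMPLE 5.2. Let $s\geqslant1$ and $c=1/(3s+1)$. The compact space $C$ consists of an isolated point $x^0$ and of $2s$ disjoint sequences $(x^i_n)$ with their distinct limits $\xi^i$, $1\leqslant i\leqslant2s$. The compact space $D$ consists of isolated points $y^1,\dots,y^{2s}$ and of a sequence $(y^0_m)$ with its limit $\eta$. We set

$$f(\xi^i,\cdot)=-c,\qquad f(x^i_n,y^i)=f(x^0,y^0_m)=-1,\qquad f(x^i_n,y^0_m)=1\quad(n\geqslant m),$$

and $f=0$ elsewhere.

If $\nu_m$ is uniform on $\{y^0_m,y^1,\dots,y^{2s}\}$, then $\lim_mf(x,\nu_m)\leqslant-c$ for every $x$. If $\mu_n$ gives the weight $1/(4s+1)$ to each $x^i_n$ and the rest to $x^0$, then $\lim_nf(\mu_n,y)\geqslant-1/(4s+1)$ for every $y$. By bounded convergence,

$$\overline v(C,D)-\underline v(C,D)\geqslant\frac1{3s+1}-\frac1{4s+1}\geqslant\frac1{20s}.$$

We claim that a closed pair $(K,L)$ has no gap if $K$ has at most $s$ nonisolated points. We may suppose both sets infinite. Then $K$ contains some $\xi^i$, while $L$ contains $\eta$ and infinitely many $y^0_m$. In particular $\underline v\geqslant-c$ and $\overline v\leqslant0$. If $K$ contains a point $x^i_n$ with $y^i\notin L$, this point shows that $\underline v\geqslant0$.

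Otherwise give $y^i$ the weight $0$, $1$ or $2$ according as $K$ contains none, a nonzero finite number, or infinitely many of the $x^i_n$. Give the weight $1$ to a point $y^0_m\in L$, where $m$ exceeds all the indices $n$ occurring in the finite cases. The total weight is at most $3s+1$. The weighted sum of the payoffs is at most $-1$ for every $x\in K$ other than the $\xi^i$. After normalization we get $\overline v\leqslant-c$, which proves the claim.

*Remark* 5.3. The best $N$ in Corollary 3.3 is therefore of order at least $\gamma^{-1}$ and at most $\gamma^{-2}\log(2/\gamma)$. We have not determined its exact order.

Finally, compactness cannot replace metrizability.

EXAMPLE 5.4. Let $C=D=[0,\omega_1]$, where $\omega_1$ is the first uncountable ordinal. Set $f(x,y)=1$ if $y\leqslant x<\omega_1$ or $y=\omega_1$, and $f(x,y)=0$ otherwise. This function is Borel. A Radon measure on $[0,\omega_1]$ is carried by a countable set, and is answered by a large enough countable ordinal. Hence $\underline v(C,D)=0$ and $\overline v(C,D)=1$.

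However, a countable closed set $K\neq\{\omega_1\}$ has a largest countable element, whose row dominates all the others. So no closed pair with $K$ countable has a gap.

## VI. Application to Linear Inequalities

We now suppose that $D$ is a convex subset of a vector space and that every $f(x,\cdot)$ is affine. No topology is given on $D$, and only the index set needs to be convexified.

THEOREM 6.1. *Assume that $C$ is a complete metric space, that $f$ is bounded and affine in $y$, and that every $f(\cdot,y)$ is Borel. The following assertions are equivalent.*

(i) *For every nonempty closed $K\subset C$ and every nonempty convex $L\subset D$,*

$$\inf_{y\in L}\sup_{x\in K}f(x,y)=\sup_{\mu\in\mathfrak N(K)}\inf_{y\in L}f(\mu,y).$$

(ii) *For every admissible sequence $(x_n)$ in $C$ and every sequence $(y_m)$ in $D$,*

$$\lim_m\lim_nf(x_n,y_m)\leqslant\max\Big(\lim_n\lim_mf(x_n,y_m),\ \lim_mf(\xi,y_m)\Big)$$

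*whenever these limits exist. Here $\xi=\lim x_n$, and the last term is omitted if $(x_n)$ has no cluster point.*

*Proof.* Give $D$ the discrete metric. Its Radon probability measures are norm limits of finitely supported ones. Since $f$ is bounded and affine in $y$, the two sides in (i) are therefore $\overline v(K,L)$ and $\underline v(K,L)$. The first is clearly not smaller than the second.

Assume (ii). Apply Theorem 3.1 to $(K,L)$, and set $y_m=N^{-1}\sum_{j\leqslant N}y^j_m$. By (ii) and the first line of (4),

$$\frac1N\sum_{j\leqslant N}B_{ij}\leqslant\underline v+\varepsilon\qquad(i\leqslant N).$$

Averaging over $i$ and using the second line of (4), we get $\overline v-\varepsilon\leqslant\underline v+\varepsilon$. As $\varepsilon$ may be arbitrarily small, (i) follows.

If (ii) fails, choose $\alpha<\beta$ strictly between its two sides. Let $K$ be the closure of $\{x_n:n\geqslant r\}$ and $L$ the convex hull of $\{y_m:m\geqslant r\}$. For large $r$, every $y\in L$ satisfies $\lim_nf(x_n,y)>\beta$, and every $x\in K$ satisfies $\lim_mf(x,y_m)<\alpha$. The left side in (i) is then at least $\beta$, while the right side is at most $\alpha$ by bounded convergence. Q.E.D.

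*Remark* 6.2. If every $f(\cdot,y)$ is upper semicontinuous, (ii) is automatic for convergent sequences. It must still be imposed on the sequences without cluster point. Such a condition is missing from Theorem 4.4 of [15], which is stated for a locally compact index set.

Indeed, let $C=\mathbb N$, let $D$ be the set of the finitely supported probability vectors, and let $f(n,y)=y(1)+\dots+y(n)$. Then $\inf_yf(\mu,y)=0$ for every bounded positive measure $\mu$, whereas $\sup_nf(n,y)=1$ for every $y$. This is Wald's game once more.

## References

1. I. ALTHÖFER, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* **199** (1994), 339–355.
2. L. ASPECT AND C. EWERHART, Finite approximations of the Sion–Wolfe game, *Math. Oper. Res.*, published online 2026, doi:10.1287/moor.2022.0254.
3. P. BILLINGSLEY, "Convergence of Probability Measures," 2nd ed., Wiley, New York, 1999.
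4. P. DASGUPTA AND E. MASKIN, The existence of equilibrium in discontinuous economic games, I: Theory, *Rev. Econom. Stud.* **53** (1986), 1–26.
5. R. ENGELKING, "General Topology," Heldermann, Berlin, 1989.
6. I. L. GLICKSBERG, "Minimax Theorem for Upper and Lower Semicontinuous Payoffs," RAND Research Memorandum RM-478, 1950.
7. S. HANNEKE, R. LIVNI, AND S. MORAN, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, *in* "Conference on Learning Theory," 2021; arXiv:2102.01646.
8. W. HOEFFDING, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
9. R. HOLZMAN, The minimax property in infinite two-person win-lose games, *Math. Oper. Res.* **50** (2025), 2287–2300.
10. M. A. KHAN, A. P. PEDERSEN, AND M. B. STINCHCOMBE, All games have equilibria, arXiv:2607.15452, 2026.
11. J. KINDLER, Some consequences of a double limit condition, *in* "Game Theory and Mathematical Economics" (O. Moeschlin and D. Pallaschke, Eds.), pp. 73–82, North-Holland, Amsterdam, 1981.
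12. R. J. LIPTON AND N. E. YOUNG, Simple strategies for large zero-sum games with applications to complexity theory, *in* "Proceedings of the 26th ACM Symposium on Theory of Computing," pp. 734–740, 1994.
13. J-F. MERTENS, The minmax theorem for u.s.c.-l.s.c. payoff functions, *Internat. J. Game Theory* **15** (1986), 237–250.
14. J. E. L. PECK AND A. L. DULMAGE, Games on a compact set, *Canad. J. Math.* **9** (1957), 450–458.
15. J-CH. POMEROL, Inequality systems and minimax theorems, *J. Math. Anal. Appl.* **103** (1984), 263–292.
16. P. J. RENY, On the existence of pure and mixed strategy Nash equilibria in discontinuous games, *Econometrica* **67** (1999), 1029–1056.
17. S. SIMONS, Maximinimax, minimax, and antiminimax theorems and a result of R. C. James, *Pacific J. Math.* **40** (1972), 709–718.
18. M. SION AND P. WOLFE, On a game without a value, *in* "Contributions to the Theory of Games III," pp. 299–306, Princeton Univ. Press, Princeton, N.J., 1957.
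19. J. VILLE, Sur la théorie générale des jeux où intervient l'habileté des joueurs, *in* "Traité du calcul des probabilités et de ses applications" (E. Borel, Ed.), pp. 105–113, Gauthier–Villars, Paris, 1938.
20. A. WALD, Generalization of a theorem by v. Neumann concerning zero sum two person games, *Ann. of Math.* **46** (1945), 281–286.
21. N. J. YOUNG, On Pták's double-limit theorems, *Proc. Edinburgh Math. Soc.* **17** (1971), 193–200.
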